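# Making the Null Space Count in Two-Stage Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods for Fisher linear discriminant analysis (LDA) reduce the data to $r$ dimensions and then apply classical LDA. Tu et al. (2014) bounded the resulting loss in the Fisher criterion, posed the problem of optimizing their bound over the first stage, and treated it heuristically. Like other two-stage methods, theirs discards the null space of the total scatter matrix. In this paper we ask whether that null space matters to their problem, and we show that it matters exponentially.

Inside the span of the data, the best guaranteed loss can decay only polynomially in $r$ in the worst case. On undersampled data, the true optimum is at most $16\exp(-\pi^2\lfloor r/q\rfloor/\log 4\kappa)$. Here $q$ is the rank of the between-class scatter and $\kappa$ is the condition number of the total scatter on its range. We determine the worst case exactly in terms of a Zolotarev number. We also give a closed-form first stage whose guaranteed loss is within a factor $\log(2+\sqrt\kappa)$ of the optimum on every undersampled dataset. In contrast, the best guaranteed *retained* fraction is NP-hard to approximate, even within nearly exponential factors.

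## 1. Introduction

LDA is often applied to data with more features than samples, where the total scatter matrix $S_t=H_tH_t^T$ is singular. A common remedy is to apply a column-orthonormal matrix $Z\in\mathbb R^{p\times r}$ first. PCA+LDA (Belhumeur et al., 1997), LDA/QR (Ye & Li, 2005) and SVD-QR-LDA (Tu et al., 2014) are of this kind.

Tu et al. proved that if the range of $Z$ contains the centered class centroids, then the fraction of the Fisher criterion retained is at least $\|H_t^\dagger ZZ^TH_t\|_2^{-2}$. They proposed minimizing this norm, judged the problem hard, and derived SVD-QR-LDA as a heuristic for it.

All three methods choose $Z$ inside the span of the centered data. This looks harmless, because the null space of $S_t$ carries no discriminant information (Yang & Yang, 2003). We ask whether an optimal first stage uses directions in which the data do not vary, and how much it gains from them. To our knowledge this has not been asked before.

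We find that the optimum can require such directions and that the gain can be exponential. Tilting a column of $Z$ into the null space gives the corresponding data direction a fractional weight. This turns the problem into a rank-constrained Lyapunov inequality, from which we obtain three results.

- On each undersampled dataset, one eigenvalue of an explicit matrix determines the optimal guaranteed loss up to a factor $\log(2+\sqrt\kappa)$. A closed-form $Z$ achieves this factor with no increase in $r$ (Theorem 1).
- The exact worst case over undersampled data is given by a Zolotarev number, for every $q$, $r$ and $\kappa$. One convex program attains it (Theorem 2).
- The norm itself is NP-hard to approximate, with or without a null space (Theorem 3). This makes the judgment of Tu et al. precise.

Section 2 reviews the problem and related work. Section 3 presents the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

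## 2. The Two-Stage Problem

### 2.1. Linear Discriminant Analysis

Let $S_t=H_tH_t^T$ and $S_b=H_bH_b^T$ be the total and between-class scatter matrices of labelled data in $\mathbb R^p$. The Fisher criterion of a transformation $G$ is
$$J(G)=\operatorname{trace}\big((G^TS_tG)^\dagger G^TS_bG\big),$$
and its maximum is $J^*=\operatorname{trace}(S_t^\dagger S_b)$. A two-stage method with first stage $Z$ attains $J(Z)$.

We write $\mathcal R(\cdot)$ for the range and $\|\cdot\|$ for the Euclidean or spectral norm. Logarithms are natural. Let $s=\operatorname{rank}(H_t)$, and identify $\mathcal R(H_t)$ with $\mathbb R^s$ through an orthonormal basis. The restriction of $S_t$ to this space is a positive definite matrix $S$ with condition number $\kappa$. The subspace $\mathcal B=\mathcal R(H_b)\subset\mathbb R^s$ has dimension $q$. We assume $1\le q\le r<s$.

Every pair $(S,\mathcal B)$ comes from a dataset (Appendix F), so we specify examples by such pairs.

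### 2.2. Two-stage methods

Call $Z\in\mathbb R^{p\times r}$ *admissible* if $Z^TZ=I_r$ and $\mathcal B\subset\mathcal R(Z)$. Put
$$\gamma(Z)=\|H_t^\dagger ZZ^TH_t\|,\qquad \ell(Z)=1-\gamma(Z)^{-2}.$$
Theorem 1 of Tu et al. (2014) states that $J(Z)\ge(1-\ell(Z))J^*$ for admissible $Z$. We call $\ell(Z)$ the *guaranteed loss*. Their optimization problem is
$$\gamma_r=\min\{\gamma(Z): Z\text{ admissible}\},\tag{1}$$
and we write $\ell_r=1-\gamma_r^{-2}$. For SVD-QR-LDA they proved $\gamma(Z)\le\sigma_{r-q+1}(H_t)/\sigma_s(H_t)$, where $\sigma_j$ is the $j$-th largest singular value.

We call the data *undersampled* if
$$p-s\ge r-q.\tag{2}$$
Their News20 and RCV1 experiments satisfy (2). Any dataset satisfies it after $r-q$ zero features are appended.

### 2.3. Related techniques

Later work on scalable LDA includes sketching with accuracy guarantees for regularized LDA (Chowdhury et al., 2019). It does not address (1).

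The closest techniques come from model reduction. Condition (c) of Lemma 1 below is a rank-constrained form of the positive-real lemma (Willems, 1972). The numbers $\theta_j$ defined after it are the characteristic values of stochastic balancing (Desai & Pal, 1984). The classical error bounds in that area (Glover, 1984; Green, 1988) accumulate all the discarded values, whereas Theorem 1 needs only the first.

Eigenvalue decay for Lyapunov equations is well known (Penzl, 2000; Beckermann & Townsend, 2017), as is the use of Zolotarev shifts in rational Krylov methods (Druskin et al., 2009). Here eigenvalue decay only controls a lower bound for (1). The new step in Theorem 2 is to construct a feasible solution that loses nothing against the Zolotarev number.

## 3. Methodology

We first reformulate (1). We then treat individual datasets, the worst case, and computational hardness.

### 3.1. Theoretical Analysis

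We begin with what can happen when the null space is discarded.

**Proposition 1.** *Let $S=\operatorname{diag}(1,\kappa^{1/r},\kappa^{2/r},\dots,\kappa)$, and let $\mathcal B$ be spanned by $(1,\dots,1)^T$. Every admissible $Z$ with $\mathcal R(Z)\subset\mathcal R(H_t)$ satisfies*
$$\gamma(Z)^2\ge1+\frac{(\log\kappa)^2}{2r^2(r+1)}.$$

For a general admissible $Z$, let $X$ be the compression of $ZZ^T$ to $\mathcal R(H_t)$. The SVD of $H_t$ gives $\gamma(Z)=\|S^{-1/2}XS^{1/2}\|$. Moreover,
$$0\preceq X\preceq I,\qquad X=I\text{ on }\mathcal B,\qquad\operatorname{rank}X\le r.\tag{3}$$
If $Z$ lies in the span of the data, then $X$ is a projection.

Under (2), however, every $X$ satisfying (3) occurs, by the standard dilation of a positive contraction. Write $X=\sum_{j\le r}x_jv_jv_j^T$, where the $v_j$ are orthonormal and $v_1,\dots,v_q$ span $\mathcal B$. Choose orthonormal null vectors $n_{q+1},\dots,n_r$ of $S_t$, and give $Z$ the columns
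$$z_j=v_j\quad(j\le q),\qquad z_j=\sqrt{x_j}\,v_j+\sqrt{1-x_j}\,n_j\quad(j>q).\tag{4}$$

Let $c(x)=(1-x)/(1+x)$. This is a decreasing involution of $[0,1]$.

**Lemma 1.** *Let $0<t<1$ and $\varepsilon=c(t)$. Under (2), the following are equivalent.*

*(a) Some admissible $Z$ has $\gamma(Z)\le1/t$.*

*(b) Some symmetric $U$ satisfies $0\preceq U\preceq tI$, $\ U=0$ on $\mathcal B$, $\ \operatorname{rank}(tI-U)\le r$, and $USU\preceq S$.*

*(c) Some symmetric $Y$ satisfies $\varepsilon I\preceq Y\preceq I$, $\ Y=I$ on $\mathcal B$, $\ \operatorname{rank}(Y-\varepsilon I)\le r$, and $YS+SY\succeq0$.*

*The implication from (a) to (b) does not need (2).*

It is therefore natural to measure the optimum by $\varepsilon_r=c(1/\gamma_r)$. In these terms,
$$\gamma_r=\frac{1+\varepsilon_r}{1-\varepsilon_r},\qquad\ell_r=\frac{4\varepsilon_r}{(1+\varepsilon_r)^2}.$$

Now split $\mathbb R^s=\mathcal B\oplus\mathcal B^\perp$ and write
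$$S=\begin{bmatrix}S_{11}&S_{12}\\S_{21}&A\end{bmatrix},\qquad\Sigma=A-S_{21}S_{11}^{-1}S_{12}.$$
Thus $A$ is the scatter orthogonal to the centroids, and $\Sigma$ is what remains of it after regression on the centroid coordinates. Define
$$M=0\oplus A^{-1/2}\big(A^{1/2}\Sigma A^{1/2}\big)^{1/2}A^{-1/2}.\tag{5}$$
The second block is the geometric mean of $A^{-1}$ and $\Sigma$. The next lemma adapts standard properties of that mean (Bhatia, 2007).

**Lemma 2.** *We have $0\preceq M\preceq I$ and $MSM\preceq S$. Let $U$ be symmetric and vanish on $\mathcal B$.*

*(i) If $USU\preceq S$, then $U\preceq M$.*

*(ii) If $U\succeq0$ and $\operatorname{rank}(S-USU)\le q$, then $U=M$.*

We denote the eigenvalues of $c(M)$ by
$$1=\theta_1=\dots=\theta_q>\theta_{q+1}\ge\dots\ge\theta_s\ge0.$$

### 3.2. The GM-LDA Algorithm

Algorithm 1 takes the leading eigenvectors of $c(M)$ and tilts them into the null space by explicit angles. We name it after the geometric mean in (5).

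---

**Algorithm 1** GM-LDA

**Input:** the data and a dimension $r$ satisfying (2)

1. Compute $M$ by (5), and orthonormal eigenvectors $v_1,\dots,v_r$ of $c(M)$ for $\theta_1,\dots,\theta_r$.
2. If $\theta_{r+1}=0$, set $x_j\leftarrow1$ when $\theta_j>0$ and $x_j\leftarrow0$ otherwise, and go to step 5.
3. Set $a\leftarrow\frac12\theta_{r+1}\log(2+\sqrt\kappa)$, and let $g(x)=a\coth(a/x)$.
4. For $j=1,\dots,r$, set $d_j\leftarrow g(\theta_j)-g(\theta_{r+1})$, $\ t_j\leftarrow d_j/(d_j+4a)$, and $x_j\leftarrow t_j/t_1$.
5. Form $Z$ by (4), and run classical LDA on $Z^TH_b$ and $Z^TH_t$.

---

**Theorem 1.** *For every dataset satisfying (2),*
$$\theta_{r+1}\le\varepsilon_r\le\log(2+\sqrt\kappa)\,\theta_{r+1}.\tag{6}$$
*The matrix $Z$ of Algorithm 1 is admissible and satisfies*
$$\ell(Z)\le\log(2+\sqrt\kappa)\,\ell_r.$$
*The factor in (6) cannot be replaced by one that is $o(\log\kappa)$.*

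The factor does not depend on $p$, $r$, the sample size or the number of classes. It is below $7$ when $\kappa\le10^6$.

### 3.3. The Exact Worst Case

For $\kappa>1$ and $k\ge1$, the Zolotarev number is
$$\zeta_k=\min_{p_1,\dots,p_k>0}\ \max_{1\le x\le\kappa}R(x)^2,\qquad R(x)=\prod_{j=1}^k\frac{x-p_j}{x+p_j}.$$
It lies in $(0,1)$. We use two known facts.

- The optimal $R$ takes the values $\pm\sqrt{\zeta_k}$, with alternating signs, at points $1=\xi_0<\dots<\xi_k=\kappa$. This is Zolotarev's solution; see Wachspress (2013).
- We have $\zeta_k\le4\exp(-\pi^2k/\log4\kappa)$ (Beckermann & Townsend, 2017, Section 3).

**Theorem 2.** *Let $\kappa>1$ and $k=\lfloor r/q\rfloor$. Over all datasets satisfying (2) with $\operatorname{rank}(H_b)=q$ and condition number at most $\kappa$,*
$$\max\gamma_r=\frac{1+\zeta_k}{1-\zeta_k}.$$
*In particular, every such dataset has $\ell_r\le16\exp(-\pi^2k/\log4\kappa)$. Algorithm 2 returns an admissible $Z$ with $\gamma(Z)\le(1+\zeta_k)/(1-\zeta_k)$.*

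---

**Algorithm 2** Minimax first stage

**Input:** the data and a dimension $r$ satisfying (2)

1. Set $t\leftarrow c(\zeta_k)$.
2. Let $U_0$ minimize $\operatorname{trace}(AU_0+\Sigma U_0^{-1})$ subject to $0\prec U_0\preceq tI$.
3. Set $U\leftarrow0\oplus U_0$ and $X\leftarrow t^{-1}(tI-U)(I-tU)^{-1}$.
4. Form $Z$ from $X$ by (4).

---

The program in step 2 is convex and has no rank constraint. The main point of the proof is that its optimality conditions force $\operatorname{rank}X\le kq$. Closely related contractions describe Wasserstein projections of Gaussian measures in the convex order (Alfonsi & Jourdain, 2025).

### 3.4. Hardness

Theorem 1 approximates the lost fraction $1-\gamma_r^{-2}$. No comparable result is possible for the retained fraction $\gamma_r^{-2}$ unless P = NP.

**Theorem 3.** *Fix $0<\alpha<1$. Given a rational $S$ of bit length $N$, a coordinate subspace $\mathcal B$, and $r$, it is NP-hard to approximate $\gamma_r$ within a factor $2^{N^\alpha}$. This holds both when $p=s$ and under (2).*

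### 3.5. Generalization to Regularized LDA

Let $V$ be the orthogonal projection of $Z$ onto $\mathcal R(H_t)$, so that $\mathcal R(V)=\mathcal R(X)$. Then $J(V)=J(Z)$. Thus the null components add no information about the classes. They improve what the bound can certify about $\mathcal R(V)$, and so they affect which subspace (1) selects.

The certificate covers all ridge parameters at once. Let $\gamma=\gamma(Z)$ and $S_\lambda=S+\lambda I$ with $\lambda\ge0$. Since $XSX\preceq\gamma^2S$ and $X^2\preceq I\preceq\gamma^2I$, we have $XS_\lambda X\preceq\gamma^2S_\lambda$. For $b\in\mathcal B$, the choice $y=\gamma^{-2}XS_\lambda^{-1}b$ gives
$$b^TV(V^TS_\lambda V)^\dagger V^Tb=\max_{y\in\mathcal R(V)}\big(2b^Ty-y^TS_\lambda y\big)\ge\gamma^{-2}\,b^TS_\lambda^{-1}b.$$
Summing over the columns of $H_b$ shows that $V$ loses at most a fraction $\ell(Z)$ of the regularized Fisher criterion, for every $\lambda\ge0$.

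## 4. Examples

### 4.1. A problem with four features

Let $p=4$, with the fourth feature identically zero. Take $r=2$, $\mathcal B=\operatorname{span}(e_1)$ and
$$S=\begin{bmatrix}1&4/5&8/17\\4/5&1&4/5\\8/17&4/5&1\end{bmatrix}.$$
Lemma 2(ii) gives $M=\operatorname{diag}(0,3/5,15/17)$. Hence $\theta_3=1/16$ and $\gamma_2\ge17/15$. Equality holds for
$$Z=\big[\,e_1,\ (\sqrt{17}\,e_2+\sqrt8\,e_4)/5\,\big].$$
Indeed, $X=\operatorname{diag}(1,17/25,0)$, and $(17/15)^2S-XSX=uu^T$ with $u=(8,\,68/5,\,17)^T/15$.

No $Z$ inside the span of the data is optimal. Such a $Z$ has $X=I-ww^T$ for a unit vector $w$. Optimality would give $\frac{15}{17}ww^T\preceq M$, by the proof of Lemma 1 and by Lemma 2(i). This forces $w=\pm e_3$, for which $\gamma(Z)=17/9$. So every optimal first stage uses the zero feature.

### 4.2. The size of the gap

Table 1 evaluates the bounds of Proposition 1 and Theorem 2.

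*Table 1. The best guaranteed loss on the two-class instances of Proposition 1, with $\kappa=10^4$ and (2) satisfied.*

| $r$ | $Z$ inside the span of the data | $Z$ unrestricted |
|---|---|---|
| 10 | $\ge3.7\times10^{-2}$ | $\le1.5\times10^{-3}$ |
| 20 | $\ge5.0\times10^{-3}$ | $\le1.4\times10^{-7}$ |
| 40 | $\ge6.4\times10^{-4}$ | $\le1.1\times10^{-15}$ |

## 5. Conclusion

We have shown that discarding the null space of the total scatter matrix can be exponentially suboptimal for the first-stage problem of Tu et al. For undersampled data we have found the exact worst case, approximated the optimal guaranteed loss on every instance, and proved that the norm itself is NP-hard to approximate.

Our algorithms use a full decomposition of $H_t$, so they are not faster than exact LDA. The results concern the Fisher criterion and make no claim about test error. We leave open the range $0<p-s<r-q$, and whether $\ell_r$ can be approximated within an absolute constant.

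## A. Proofs of Lemmas 1 and 2

**Lemma 1.** The function $\phi(x)=(t-x)/(1-tx)$ is a decreasing involution of $[0,t]$. For $0\preceq E\preceq tI$, expanding both sides gives
$$(I-tE)\big(S-\phi(E)S\phi(E)\big)(I-tE)=(1-t^2)(S-ESE).$$
The condition $\gamma(Z)\le1/t$ is equivalent to $(tX)S(tX)\preceq S$. Hence $U=\phi(tX)$ is a bijection from the matrices $X$ satisfying this condition and (3) to the matrices in (b). This proves that (a) implies (b). The converse follows from (4).

For $0\preceq U\preceq I$ and $Y=c(U)$, we have
$$(I+U)(YS+SY)(I+U)=2(S-USU).\tag{7}$$
Since $c$ maps $[0,t]$ onto $[\varepsilon,1]$ in decreasing order, (b) and (c) are equivalent. ∎

**Lemma 2.** Write $U=0\oplus U_0$ and $M=0\oplus M_0$. The leading block of $S-USU$ is $S_{11}\succ0$, and its Schur complement is $\Sigma-U_0AU_0$. Therefore
$$USU\preceq S\iff U_0AU_0\preceq\Sigma\iff(A^{1/2}U_0A^{1/2})^2\preceq A^{1/2}\Sigma A^{1/2}.\tag{8}$$
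Moreover, $\operatorname{rank}(S-USU)\le q$ holds exactly when the last two inequalities are equalities.

The matrix $M_0$ gives equality, so $MSM\preceq S$. Uniqueness of the positive semidefinite square root gives (ii). Operator monotonicity of the square root, together with $E\preceq(E^2)^{1/2}$ for symmetric $E$, gives (i). Finally, $\Sigma\preceq A$ implies $(A^{1/2}\Sigma A^{1/2})^{1/2}\preceq A$, so $M\preceq I$. ∎

## B. Proof of Proposition 1

Here $s=r+1$, so $X=I-ww^T$ for a unit vector $w$ whose entries sum to zero. In particular, $w_i^2\le1-1/(r+1)$ for each $i$.

For $0<t<1/\gamma(Z)$, the matrix $U=\phi(tX)=tww^T$ satisfies $USU\preceq S$. Hence $\gamma(Z)^2\ge(w^TSw)(w^TS^{-1}w)$. Let $\lambda_i$ be the diagonal entries of $S$. Using $e^x+e^{-x}-2\ge x^2$, we get
$$\gamma(Z)^2-1\ge\frac12\sum_{i,j}w_i^2w_j^2\Big(\frac{\lambda_i}{\lambda_j}+\frac{\lambda_j}{\lambda_i}-2\Big)\ge\frac{(\log\kappa)^2}{2r^2}\Big(1-\sum_iw_i^4\Big).$$
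The last factor is at least $1-\max_iw_i^2\ge1/(r+1)$. ∎

## C. Proof of Theorem 1

Write $\theta=\theta_{r+1}$, $\ Y_*=c(M)$ and $\Lambda=\log(2+\sqrt\kappa)$.

**Lower bound.** Let $0<t<1/\gamma_r$, and take $U$ from Lemma 1(b). Then $U\preceq M$ by Lemma 2, and $U=tI$ on a subspace of dimension $s-r$. So the $(s-r)$-th largest eigenvalue of $M$, which is $c(\theta)$, is at least $t$. Letting $t\to1/\gamma_r$ gives $\theta\le\varepsilon_r$.

**A cone.** Let $\mathcal C$ be the closed convex cone of symmetric $Y$ with $YS+SY\succeq0$. It contains $I$, and it contains $Y_*$ by (7). We need two further properties.

1. If $Y\in\mathcal C$ is positive definite, then $Y^{-1}\in\mathcal C$. This follows by multiplying $YS+SY$ by $Y^{-1}$ on both sides.
2. If $E$ is symmetric and $\|E\|\le\eta$, then $E+\sqrt\kappa\,\eta I\in\mathcal C$. This follows from $\|S^{-1/2}(ES+SE)S^{-1/2}\|\le2\sqrt\kappa\,\eta$.

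**The case $\theta=0$.** If $Y_*v=0$, then $v^T(Y_*S+SY_*)v=0$. Positive semidefiniteness gives $Y_*Sv=0$. Thus $\ker Y_*$ is invariant under $S$, and the projection $X$ onto $\mathcal R(Y_*)$ commutes with $S$. This is the $X$ of step 2, so $\gamma(Z)=1$.

**The case $\theta>0$.** Extend $g(x)=a\coth(a/x)$ continuously by $g(0)=a$. The function $g$ is strictly increasing. The partial fraction expansion of $\coth$ gives, for $x>0$,
$$g(x)=x+2a^2\sum_{j\ge1}\big(a^2x^{-1}+\pi^2j^2x\big)^{-1}.$$
In particular $g(1)\ge1$. By property 1, $g(Y)\in\mathcal C$ for every positive definite $Y\in\mathcal C$. Applying this to $Y_*+\eta I$ and letting $\eta\to0$ shows that $g(Y_*)\in\mathcal C$.

We now flatten the small eigenvalues of $g(Y_*)$. Since $2a=\Lambda\theta$,
$$\delta:=g(\theta)-a=\frac{2a}{e^{2a/\theta}-1}=\frac{2a}{1+\sqrt\kappa}.$$
Let $P$ be the positive part of $g(\theta)I-g(Y_*)$, so that $0\preceq P\preceq\delta I$. Property 2, applied to $E=P-\frac\delta2I$, shows that
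$$Y'=g(Y_*)+P+\tfrac12(\sqrt\kappa-1)\delta I\in\mathcal C.$$

We have $g(\theta)+\frac12(\sqrt\kappa-1)\delta=2a$. Thus $Y'$ has eigenvalue $2a+d_j$ on $v_j$ for $j\le r$, and eigenvalue $2a$ on the orthogonal complement of these vectors. Its largest eigenvalue is $2a+d_1\ge g(1)\ge1$, and the corresponding eigenspace is $\mathcal B$.

Hence $Y=Y'/(2a+d_1)$ satisfies Lemma 1(c) with
$$\varepsilon=\frac{2a}{2a+d_1}\le\Lambda\theta.$$
Here $\varepsilon<1$ because $d_1>0$. This proves (6).

The correspondence in Lemma 1 sends an eigenvalue $y$ of $Y$ to the eigenvalue $\phi(c(y))/t=c(\varepsilon/y)/c(\varepsilon)$ of $X$. These are the weights in step 4. Since $\varepsilon_r\le\varepsilon\le\Lambda\varepsilon_r$,
$$\ell(Z)\le\frac{4\varepsilon}{(1+\varepsilon)^2}\le\frac{4\Lambda\varepsilon_r}{(1+\varepsilon_r)^2}=\Lambda\ell_r.$$

**The logarithm is needed in (6).** For distinct positive $\xi_i$, the Cauchy matrix $C_{ij}=1/(\xi_i+\xi_j)$ is positive definite. Its inverse is (Schechter, 1959)
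$$(C^{-1})_{ij}=\frac{\alpha_i\alpha_j}{\xi_i+\xi_j},\qquad\alpha_i=2\xi_i\prod_{l\ne i}\frac{\xi_i+\xi_l}{\xi_i-\xi_l}.\tag{9}$$

Take $\xi_1=1$ and $\xi_j=\eta(2m+2-j)$ for $2\le j\le m+1$, where $0<\eta\le1/(4m)$. Let
$$S_{ij}=\frac{2\sqrt{\xi_i\xi_j}}{\xi_i+\xi_j},\qquad\mathcal B=\operatorname{span}(e_1),\qquad r=1.$$
For $Y=\operatorname{diag}(\xi_j)$, the matrix $YS+SY$ has rank one. So $\theta_j=\xi_j$, by (7) and Lemma 2(ii).

By (9), $(S^{-1})_{ii}=\prod_{l\ne i}\big((\xi_i+\xi_l)/(\xi_i-\xi_l)\big)^2$. For $i=1$ this is at most $9^m$. For $i\ge2$ its square root is at most
$$\frac{3(4m)^{m-1}}{(i-2)!\,(m+1-i)!}\le3(8e)^m.$$
Thus $\kappa\le\operatorname{trace}(S)\operatorname{trace}(S^{-1})=e^{O(m)}$, uniformly in $\eta$.

The only matrix satisfying (3) is $X=e_1e_1^T$. Therefore
$$\gamma_1=\big(S_{11}(S^{-1})_{11}\big)^{1/2}=\prod_{j\ge2}\frac{1+\theta_j}{1-\theta_j}.$$
As $\eta\to0$, the ratio $\varepsilon_1/\theta_2$ tends to $\sum_{j\ge2}\theta_j/\theta_2\ge m/2$. ∎

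## D. Proof of Theorem 2

Write $\zeta=\zeta_k$, and let $R$ be the optimal rational function. Scale $S$ so that its spectrum lies in $[1,\kappa]$. The following lemma is standard (Penzl, 2000; Beckermann & Townsend, 2017).

**Lemma 3.** *Let $T$ be symmetric with spectrum in $[1,\kappa]$. Let $Y\succeq0$, and suppose that $YT+TY$ is positive semidefinite of rank at most $q$. Then $Y-R(T)YR(T)$ is positive semidefinite of rank at most $kq$. If $Y$ has order greater than $kq$, then $\lambda_{\min}(Y)\le\zeta\lambda_{\max}(Y)$.*

*Proof.* For $R_j=(T-p_jI)(T+p_jI)^{-1}$, we have
$$Y-R_jYR_j=2p_j(T+p_jI)^{-1}(YT+TY)(T+p_jI)^{-1}.$$
Multiply by $R_1\cdots R_{j-1}$ on both sides and sum over $j$. The sum telescopes, which gives the first claim. A unit vector $v$ in the kernel of $Y-R(T)YR(T)$ satisfies $v^TYv\le\|R(T)\|^2\lambda_{\max}(Y)$, which gives the second. ∎

**Upper bound.** The objective in Algorithm 2 tends to infinity as $U_0$ approaches a singular matrix, so a minimizer exists. The gradient there is $-L$, where
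$$L=U_0^{-1}\Sigma U_0^{-1}-A.$$
Every direction $-vv^T$ is feasible, so $L\succeq0$. The direction $tI-U_0$ is feasible, so $\operatorname{trace}\big(L(tI-U_0)\big)\le0$. Both factors are positive semidefinite, and hence
$$L(tI-U_0)=0,\qquad\Sigma-U_0AU_0=U_0LU_0=t^2L.$$
It follows that
$$S-USU=\begin{bmatrix}S_{11}&S_{12}\\S_{21}&S_{21}S_{11}^{-1}S_{12}\end{bmatrix}+\begin{bmatrix}0&0\\0&t^2L\end{bmatrix}.\tag{10}$$
Both terms are positive semidefinite, so $USU\preceq S$. The first term has rank $q$. The second vanishes on $\mathcal K=\mathcal R(tI-U)$.

It remains to show that $\dim\mathcal K\le kq$. Let $T$ and $U'$ be the compressions of $S$ and $U$ to $\mathcal K$. The spectrum of $T$ lies in $[1,\kappa]$. The subspace $\mathcal K$ is invariant under $U$, and the spectrum of $U'$ lies in $[0,t)$. Compressing (10) to $\mathcal K$ shows that $T-U'TU'$ is positive semidefinite of rank at most $q$.

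By (7), with $T$ in place of $S$, Lemma 3 applies to $T$ and $Y=c(U')$. The spectrum of $Y$ lies in $(\zeta,1]$, so $\lambda_{\min}(Y)>\zeta\lambda_{\max}(Y)$. Therefore $\dim\mathcal K\le kq\le r$.

Thus $U$ satisfies Lemma 1(b). Steps 3 and 4 produce the corresponding $Z$, which has $\gamma(Z)\le1/t=(1+\zeta)/(1-\zeta)$.

**Lower bound.** First let $q=1$, so that $r=k$. Take $S=\operatorname{diag}(\xi_0,\dots,\xi_k)$, where the $\xi_i$ are the alternation points of $R$. Then $R(S)=\pm\sqrt\zeta\,\Omega$, where $\Omega=\operatorname{diag}((-1)^i)$.

With $C$ and $\alpha_i$ as in (9), put $D=\operatorname{diag}(|\alpha_i|^{1/2})$ and $G=DCD$. The signs of the $\alpha_i$ alternate, so (9) gives
$$G^{-1}=\Omega G\Omega.$$
In particular, $\lambda_{\max}(G)=1/\lambda_{\min}(G)$.

The matrix $GS+SG=D\mathbf 1\mathbf 1^TD$ is positive semidefinite of rank one. Lemma 3 gives $G\succeq R(S)GR(S)=\zeta G^{-1}$. Hence
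$$\lambda_{\min}(G)/\lambda_{\max}(G)=\lambda_{\min}(G)^2\ge\zeta.$$

Let $Y=G/\lambda_{\max}(G)$, and let $\mathcal B$ be spanned by a top eigenvector of $Y$. By (7) and Lemma 2(ii), $c(Y)=M$. Thus $\theta_{k+1}\ge\zeta$, and Theorem 1 gives $\varepsilon_k\ge\zeta$.

For general $q$, take the direct sum of $q$ copies of this pair $(S,\mathcal B)$. It has $s=(k+1)q>r$. Its matrix $M$ is the direct sum of the copies, so every $\theta_j$ is at least $\zeta$. Again $\varepsilon_r\ge\zeta$. ∎

## E. Proof of Theorem 3

We reduce from Independent Set. Take a graph with $m\ge2$ edges and a target size $h\ge2$ that does not exceed the number of vertices. Let $d$ be the total number of vertices and edges, and let $\rho\ge1$ be an integer to be chosen later.

**Construction.** Index the coordinates of $\mathbb R^d$ by the vertices and edges. Let $W$ have the columns
$$w_v=e_v+\sum_{f\ni v}e_f\quad\text{for each vertex }v,\qquad w_f=e_f+\mathbf 1\quad\text{for each edge }f.$$
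Its entries are nonnegative integers. It is a rank-one update of a unit triangular matrix, and the matrix determinant lemma gives $\det W=1-m\ne0$. Two columns are orthogonal exactly when they belong to distinct nonadjacent vertices.

Put
$$\omega=\|W\|_F^2,\qquad K=64d^3\omega^2\rho,\qquad\Delta=\operatorname{diag}(K,K^2,\dots,K^d),\qquad\beta=\omega K^d,$$
and define
$$A=W^{-T}\Delta^2W^{-1},\qquad\Sigma=\beta^{-2}W\Delta^2W^T,\qquad S=\begin{bmatrix}A-\Sigma&A-\Sigma\\A-\Sigma&A\end{bmatrix}.$$
Since $\Sigma\preceq\omega^{-1}I\prec A$, the matrix $S$ is positive definite, with Schur complement $\Sigma$. Let $\mathcal B$ be the first block of coordinates, and let $r=2d-h$.

For a symmetric matrix $Q=WDW^T$ and any $\mu>0$,
$$QAQ\preceq\mu^2\beta^2\Sigma\iff\|\Delta D\Delta^{-1}\|\le\mu.\tag{11}$$

**An independent set of size $h$ implies $\gamma_r\le\beta$.** Let $Q=\sum_vw_vw_v^T/\|w_v\|^2$, summed over the set. This is a projection of rank $h$, and $D$ is diagonal with entries in $[0,1]$. By (8) and (11), $U=0\oplus Q/\beta$ satisfies Lemma 1(b) with $t=1/\beta$. The corresponding $X=I-(0\oplus Q)$ is a projection of rank $r$, so it needs no null directions.

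**$\gamma_r\le\rho\beta$ implies an independent set of size $h$.** Take $U=0\oplus Q/(\rho\beta)$ from Lemma 1(b). Then $0\preceq Q\preceq I$, and the eigenvalue $1$ of $Q$ has multiplicity at least $h$. By (8), (11) and the symmetry of $D$, every off-diagonal entry of $D$ has modulus at most $\rho/K$. Also $D\succeq0$.

Let $F$ have the columns $\sqrt{D_{ii}}\,w_i$. Then
$$\|Q-FF^T\|\le\eta:=\omega d\rho/K<1/2.$$
So the entrywise nonnegative matrix $H=F^TF$ satisfies $H\preceq(1+\eta)I$. It also has an $h$-dimensional invariant subspace $\mathcal V$ on which $H\succeq(1-\eta)I$.

In a basis matrix of $\mathcal V$, choose a set $\mathcal I$ of $h$ rows whose determinant has the largest modulus. Change the basis so that these rows form the identity. By Cramer's rule, all entries then have modulus at most $1$. For distinct $i,j\in\mathcal I$, the difference of two basis vectors gives $x\in\mathcal V$ with
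$$x_i=1,\qquad x_j=-1,\qquad\|x\|^2\le4d.$$

Since $H\succeq\frac12I$ on the invariant subspace $\mathcal V$, we can write $x=F^Ty$ with $\|y\|^2\le2\|x\|^2\le8d$. Thus $1=x_i^2\le8d\omega D_{ii}$, and likewise for $j$. Consequently
$$H_{ij}\ge\frac{w_i^Tw_j}{8d\omega}.$$

Now split $x=x_+-x_-$ into its positive and negative parts. Because $(1+\eta)I-H\succeq0$ and $x_+^Tx_-=0$,
$$8d\eta\ge x^T\big((1+\eta)I-H\big)x\ge2x_+^THx_-\ge2H_{ij}.$$
Hence $w_i^Tw_j\le32d^2\omega\eta=1/2$. This inner product is a nonnegative integer, so it is zero. Therefore $\mathcal I$ is an independent set of size $h$.

**The gap.** The bit length of $S$ is $N=O(d^3\log K)$. Take $\rho=2^{d^u}$ for a fixed integer $u>3\alpha/(1-\alpha)$. Then the reduction runs in polynomial time, $N=O(d^{u+3})$, and $\rho\ge2^{N^\alpha}$ for large $d$. Neither implication used (2), so the result holds for every $p\ge s$. ∎

## F. Realization by Data

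Given $(S,\mathcal B)$, choose coordinates in which $\mathcal B=\operatorname{span}(e_1,\dots,e_q)$. Take $q+1$ classes of equal size with centroids
$$\tau e_1,\ \dots,\ \tau e_q,\ -\tau(e_1+\dots+e_q),$$
where $\tau>0$ is small enough that $S_b\prec S$.

Write $S-S_b=\sum_{l=1}^{\nu^2}u_lu_l^T$, adding zero vectors so that the number of terms is a perfect square. Let each class consist of the $2\nu^2$ points obtained by adding $\pm\nu u_l$ to its centroid. The within-class scatter is then $S-S_b$, so the total scatter is $S$. Appending zero features gives any $p\ge s$.

For rational $S$, this can be done in polynomial time with rational points. Use an $LDL^T$ factorization and write each pivot $a/b$ as $ab/b^2$. Then expand $ab$ in binary, noting that each power of two is a sum of at most two squares. The instances of Theorem 3 can therefore be presented as labelled datasets.
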